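# A Counting Proof That Dense Subgraph Partition Yields Densest k-Subgraphs at Critical Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Latecki and Yan showed that the *dense subgraph partition* (DSP) of a positive hypergraph solves the densest k-subgraph problem (DkS) exactly for every k in a hypergraph-dependent set, the *critical k-set*. We prove this theorem in full, including hyperedges of any size, negative self-loops and arbitrary selections of parts within a block. Each vertex is given the conditional density of its block as a price, and the theorem becomes a chain of three inequalities, each read off from the definition of DSP. The prices are classical, but the proof needs none of the theory around them: no base polyhedron, convex program, Lagrange multiplier or uncrossing of optimal sets, and no preliminary lemma. The same count shows that the DSP of a positive hypergraph is unique and that min-partition evolution, with exact subroutines, computes it.

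**Index Terms**—Dense subgraph partition, densest k-subgraph, positive hypergraph, counting argument

## 1 Introduction

The densest k-subgraph problem asks for k vertices of a graph or hypergraph that induce the largest total weight. It is NP-hard [2], yet on a given input some values of k are easy. Liu, Latecki and Yan [1] obtained such values from a greedy decomposition, DSP. It repeatedly selects a block of vertices that adds the most weight per vertex, and then splits each block into parts. Their main theorem [1, Theorem 9] says that, in a positive hypergraph, an initial run of blocks together with any parts of the next block is optimal for its size.

The difficulty is that a block is chosen by comparing only sets that contain all earlier blocks, whereas a competitor in DkS may be any set. The usual way across this gap is to identify the greedy decomposition with the solution of a second optimization problem. We look instead for a proof that meets the following requirement:

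(**R**) *Compare the proposed solution with an arbitrary competitor, directly and in full generality.*

By *directly* we mean that no second optimization problem is introduced and no structural property of DSP is assumed. By *in full generality* we mean that every positive hypergraph and every critical k is covered.

### 1.1 Our Contributions

First, we give a proof that meets (R). It is the proof of Theorem 1 in Section 5, and it relies only on the definitions. Second, we reuse its count to obtain the uniqueness of DSP and the correctness of the algorithm of [1], with the subroutines of that algorithm taken as specified. These consequences are in Section 6 and play no role in the main proof.

A small example shows the idea. Take the vertices $1,\dots,5$ and the hyperedges $\{1,2\}$, $\{1,3\}$, $\{3\}$, $\{2,4,5\}$, with weights $8,3,-1,4$. The first block is $\{1,2\}$, which contributes 4 per vertex. The second is $\{3,4,5\}$, which adds 2 per vertex and has the parts $\{3\}$ and $\{4,5\}$. Price the vertices at $4,4,2,2,2$. We will see that no set weighs more than its price, so sets of sizes $2,3,4$ weigh at most $8,10,12$. The sets $\{1,2\}$, $\{1,2,3\}$ and $\{1,2,4,5\}$ attain these bounds.

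## 2 Related Methods

The blocks of DSP have appeared under several names, and their optimality has been approached in two ways.

**Polyhedral and convex methods.** Fujishige [3] showed that the lexicographically optimal base of a polymatroid is its minimum norm base and is described by a chain of sets. Nagano, Kawahara and Aihara [4] used the minimum norm base to solve size-constrained submodular minimization, including DkS, for some of the sizes. Their result predates [1] and is its closest forerunner. Danisch, Chan and Sozio [5] and Harb, Quanrud and Chekuri [6] obtain the blocks from a quadratic program that distributes each edge weight among its endpoints. In that framework, Zhu et al. [7, Corollary 1] give the DkS result for unions of whole blocks of a weighted graph, with an upper bound for the other sizes. In game theory, Dutta and Ray [8] apply the same greedy construction to a convex game and show that the resulting allocation lies in the core.

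**Parametric methods.** The theory of principal partitions [9] studies, in our notation, the maximizers of $w(S)-\lambda|S|$ as $\lambda$ varies. Each maximizer is optimal for its size, and uncrossing shows that the maximizers for a given $\lambda$ are closed under union and intersection. It then remains to match them with the greedy blocks. For the locally dense decomposition of an unweighted graph [10], Tatti [11] makes this match through Propositions 3.2, 3.5 and 4.1 and Lemmas 3.6–3.8. Kawase and Miyauchi [12] find the corners of the upper convex hull of the points $(|S|,w(S))$ by linear programming.

We borrow two ideas. Our price vector is the vector of Fujishige and of Dutta and Ray, and the inequality "weight is at most price" is its known membership in the base polyhedron, or core. We check it by a hyperedge-by-hyperedge form of the standard telescoping argument for supermodular functions. Charging a hyperedge to its last block is also familiar, from the rewards of [1] and the optimal distributions of [5]. Our contribution is to show that this count, applied to the greedy definition itself, proves the whole theorem of [1], selections of parts included. The step of identifying DSP with a minimum norm point or with a parametric family is then unnecessary.

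## 3 Basic Definitions

**Positive hypergraph.** A hypergraph $\mathbf G=(V,E,w)$ has a finite nonempty vertex set $V$, a family $E$ of nonempty subsets of $V$ called hyperedges, and a real weight $w_e$ for each $e\in E$. A hyperedge with one vertex is a *self-loop*. We call $\mathbf G$ *positive* if $w_e>0$ whenever $e$ is not a self-loop.

**Weight.** For $S\subseteq V$, let $w(S)=\sum_{e\in E,\,e\subseteq S}w_e$.

**Conditional weight.** For disjoint $X,B\subseteq V$, let $w(X\mid B)=w(X\cup B)-w(B)$. This is the total weight of the hyperedges that lie inside $X\cup B$ and meet $X$.

**Conditional density.** If, in addition, $X\ne\emptyset$, let $\rho(X\mid B)=w(X\mid B)/|X|$.

**Densest k-subgraph.** A set $K$ of $k$ vertices induces a *densest k-subgraph* if $w(S)\le w(K)$ for every set $S$ of $k$ vertices.

## 4 Definition of Dense Subgraph Partition

We restate the construction of [1] in terms of vertex sets.

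**Definition 1.** *Put $B_0=\emptyset$. While $B_{j-1}\ne V$, consider the nonempty sets $X\subseteq V\setminus B_{j-1}$ that maximize $\rho(X\mid B_{j-1})$, and let $V_j$ be one of largest size. Put $\rho_j=\rho(V_j\mid B_{j-1})$ and $B_j=B_{j-1}\cup V_j$. The resulting sets $V_1,\dots,V_m$ are the **blocks**.*

The blocks induce the conditional core subgraphs of [1]. By their definition,

$$w(X\mid B_{j-1})\le\rho_j|X|\qquad\text{for all }X\subseteq V\setminus B_{j-1}. \tag{1}$$

**Definition 2.** *Partition each block $V_i$ into as many nonempty sets $U$ as possible, subject to $\rho(U\mid B_{i-1})=\rho_i$ for each of them. These sets are the **parts** of $V_i$. The ordered blocks with their parts form the **dense subgraph partition** of $\mathbf G$.*

Such a partition of $V_i$ exists, since $\{V_i\}$ satisfies the constraint. We do not yet need to know that the choices in these definitions are unique, so fix any.

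## 5 Relation to Densest k-Subgraph

**Definition 3.** *A **critical set** is a set $K=B_{i-1}\cup U_1\cup\dots\cup U_t$, where $1\le i\le m$, $t\geq1$, and $U_1,\dots,U_t$ are distinct parts of $V_i$. The sizes of the critical sets form the **critical k-set** $\kappa(\mathbf G)$.*

The following is Theorem 9 of [1].

**Theorem 1.** *In a positive hypergraph, every critical set $K$ induces a densest $|K|$-subgraph. Hence DSP solves DkS for every $k\in\kappa(\mathbf G)$.*

**Proof.** Give each vertex of $V_j$ the price $\rho_j$, and let $p(S)$ be the total price of the vertices in $S$. For any $S$ with $|S|=|K|$, we show that

$$w(S)\ \overset{\text{(a)}}{\le}\ p(S)\ \overset{\text{(b)}}{\le}\ p(K)\ \overset{\text{(c)}}{\le}\ w(K).$$

(a) Group the hyperedges inside $S$ by the last block they meet. Those in the group of $V_j$ are all counted in $w(S\cap V_j\mid B_{j-1})$. Any other hyperedge counted there meets both $V_j$ and $B_{j-1}\setminus S$, so it is not a self-loop and its weight is positive. Hence, by (1),

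$$w(S)\le\sum_j w(S\cap V_j\mid B_{j-1})\le\sum_j\rho_j|S\cap V_j|=p(S).$$

(b) For $j<m$, taking $X=V_j\cup V_{j+1}$ in (1) gives

$$\rho_j|V_j|+\rho_{j+1}|V_{j+1}|=w(B_{j+1})-w(B_{j-1})\le\rho_j\bigl(|V_j|+|V_{j+1}|\bigr), \tag{2}$$

so $\rho_{j+1}\le\rho_j$. Since $B_{i-1}\subseteq K\subseteq B_i$, the set $K$ consists of $|K|$ vertices of highest price.

(c) Blocks and parts are priced at exactly their conditional weights, so

$$p(K)=w(B_{i-1})+\sum_{a=1}^t w(U_a\mid B_{i-1}).$$

This is the total weight of the hyperedges inside $K$ that meet at most one $U_a$. The remaining hyperedges inside $K$ meet at least two parts, so their weights are positive. □

In the example of Section 1.1, $\kappa(\mathbf G)=\{2,3,4,5\}$. The sizes 3 and 4 come from selecting one part of the second block.

## 6 Uniqueness and Min-Partition Evolution

This section first characterizes DSP by conditions that can be checked block by block, and then analyzes the algorithm of [1].

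### 6.1 Recognizing the Partition

For an arbitrary ordered partition $\langle V_1,\dots,V_m\rangle$ of $V$ into nonempty sets, keep the notation $B_j=V_1\cup\dots\cup V_j$ and $\rho_j=\rho(V_j\mid B_{j-1})$, and define $p$ as before.

**Definition 4.** *The set $V_j$ is **divisible** if $\rho(X\mid B_{j-1})>\rho_j$ for some nonempty $X\subseteq V_j$. Such an $X$ is a **witness**. The **components** of $V_j$ are the connected components of the graph on $V_j$ that joins two vertices when some hyperedge inside $B_j$ contains both.*

Divisibility agrees with [1, Definition 4], because the mean reward used there equals the conditional density.

**Theorem 2.** *The DSP of a positive hypergraph is unique. An ordered partition is its sequence of blocks if and only if $\rho_1>\dots>\rho_m$ and no $V_j$ is divisible. The parts of each block are its components.*

**Proof.** Blocks chosen by Definition 1 are indivisible by (1). Also, (2) is strict for them, since $V_j\cup V_{j+1}$ is larger than the largest maximizer $V_j$. Thus both conditions are necessary.

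Conversely, suppose both hold. Step (a) used (1) only for subsets of $V_j$, so $w(S)\le p(S)$ for every $S\subseteq V$. Moreover, $w(B_{j-1})=p(B_{j-1})$. For $X\subseteq V\setminus B_{j-1}$ it follows that

$$w(X\mid B_{j-1})\le p(X)\le\rho_j|X|,$$

and the last inequality is strict unless $X\subseteq V_j$. So, given $B_{j-1}$, the only choice that Definition 1 allows is $V_j$. This proves sufficiency and the uniqueness of the blocks.

Finally, let $U_1,\dots,U_s$ be any partition of a block $V_j$. Let $c$ be the total weight of the hyperedges inside $B_j$ that meet at least two of these sets. Then

$$c=w(V_j\mid B_{j-1})-\sum_a w(U_a\mid B_{j-1})=\sum_a\bigl(\rho_j|U_a|-w(U_a\mid B_{j-1})\bigr).$$

Each term of the last sum is nonnegative by (1). Hence all the $U_a$ have conditional density $\rho_j$ exactly when $c=0$. By positivity, this means that each $U_a$ is a union of components. Among such partitions, the one into components is the only one with the most members. □

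### 6.2 Convergence Analysis

The *min-partition* of a permutation $\mathbf P$ of $V$ is obtained as in Definition 1, except that $X$ must be an initial segment of what remains of $\mathbf P$.

A round of *min-partition evolution* [1, Algorithm 1] reorders every divisible segment of the min-partition so that a witness comes first, leaves the other segments alone, and recomputes the min-partition. When no segment is divisible, the algorithm returns the segments with their components. The version in [1] does not retest a segment that survives a round unchanged. Such a segment was indivisible and has the same set of predecessors, so this shortcut has no effect on the result.

**Theorem 3.** *Suppose that min-partitions, divisibility tests and witnesses are computed exactly. Then, on a positive hypergraph and from any initial permutation, min-partition evolution stops and returns the DSP.*

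**Proof.** Let $L_{\mathbf P}$ be the piecewise linear function through the points $(|B_j|,w(B_j))$, $0\le j\le m$, of the min-partition of $\mathbf P$. Two consecutive segments together form a longer candidate than the first alone, so (2) holds strictly. Thus the slopes $\rho_j$ strictly decrease, and $L_{\mathbf P}$ is concave. By the choice of the segments, every prefix $Q$ of $\mathbf P$ satisfies $w(Q)\le L_{\mathbf P}(|Q|)$.

Suppose a round finds a divisible segment and produces $\mathbf P'$. Every old $B_j$ is still a prefix of $\mathbf P'$. Hence $L_{\mathbf P'}\ge L_{\mathbf P}$ at each $|B_j|$, and therefore everywhere, by concavity. If the witness $X$ was moved to the front of $V_j$, then the prefix $Q=B_{j-1}\cup X$ of $\mathbf P'$ gives

$$L_{\mathbf P'}(|Q|)\ge w(Q)>w(B_{j-1})+\rho_j|X|=L_{\mathbf P}(|Q|).$$

No permutation can therefore recur, and the algorithm stops. At that point the slopes strictly decrease and no segment is divisible, so Theorem 2 applies. □

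The function $L_{\mathbf P}$ is the concave majorant familiar from isotonic regression. Tatti [11, Section 4.3] uses the same segmentation for a fixed vertex order.

## 7 Strengths and Limitations

The proof of Theorem 1 uses the greedy inequality (1) for just two kinds of sets, $S\cap V_j$ and $V_j\cup V_{j+1}$. It never uses that a block has largest size, that the number of parts is maximal, or that DSP is unique.

It also needs less than supermodularity of $w$, the hypothesis behind the methods of Section 2. Steps (a) and (c) verify particular supermodular-type inequalities by inspecting signs, and they inspect only hyperedges that meet two different parts. The proof therefore remains valid for arbitrary real weights, provided that every hyperedge of negative weight lies inside a single part of the chosen DSP.

For instance, give $\{1\},\{2\},\{1,2\},\{1,2,3\},\{3,4\}$ the weights $2,2,-1,3,1$. The blocks are $\{1,2,3\}$ and $\{4\}$, each with one part, so the proof applies. Yet $\{1\}$ and $\{2\}$ have the maximum density 2, while their union has density $3/2$. The closure of optimal sets under union fails here, so it cannot be a hidden ingredient of the proof.

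There are three limitations. First, the three theorems are results of [1], and only their proofs are at issue here. We obtain no exact solution for $k\notin\kappa(\mathbf G)$. Second, Theorem 3 gives no useful bound on the running time and does not revisit how [1] implements its subroutines. Third, the proofs of [1] are in an online supplement that we have not seen, so our comparison of proof methods is with the approaches described in Section 2.

## 8 Conclusion

For a positive hypergraph, the optimality of DSP at critical sizes follows from three observations. No set weighs more than its price, a critical set has the highest price for its size, and a critical set weighs at least its price. The first observation also certifies the partition itself, which gives its uniqueness and the correctness of the stopping rule of min-partition evolution.

## References

[1] H. Liu, L. J. Latecki, and S. Yan, "Dense subgraph partition of positive hypergraphs," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 3, 2015, doi:10.1109/TPAMI.2014.2346173.

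[2] U. Feige, G. Kortsarz, and D. Peleg, "The dense k-subgraph problem," *Algorithmica*, vol. 29, pp. 410–421, 2001.

[3] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, no. 2, pp. 186–196, 1980.

[4] K. Nagano, Y. Kawahara, and K. Aihara, "Size-constrained submodular minimization through minimum norm base," in *Proc. Int. Conf. Mach. Learn.*, 2011.

[5] M. Danisch, T.-H. H. Chan, and M. Sozio, "Large scale density-friendly graph decomposition via convex programming," in *Proc. Int. Conf. World Wide Web*, 2017.

[6] E. Harb, K. Quanrud, and C. Chekuri, "Faster and scalable algorithms for densest subgraph and decomposition," in *Proc. Adv. Neural Inf. Process. Syst.*, 2022.

[7] Y. Zhu, S. Liu, W. Feng, and X. Cheng, "Fast searching the densest subgraph and decomposition with local optimality," arXiv:2307.15969, 2023.

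[8] B. Dutta and D. Ray, "A concept of egalitarianism under participation constraints," *Econometrica*, vol. 57, no. 3, pp. 615–635, 1989.

[9] S. Fujishige, "Theory of principal partitions revisited," in *Research Trends in Combinatorial Optimization*. Berlin, Germany: Springer, 2009.

[10] N. Tatti and A. Gionis, "Density-friendly graph decomposition," in *Proc. Int. Conf. World Wide Web*, 2015, pp. 1089–1099.

[11] N. Tatti, "Density-friendly graph decomposition," *ACM Trans. Knowl. Discov. Data*, vol. 13, no. 5, art. 54, 2019. Numbering follows arXiv:1904.03467.

[12] Y. Kawase and A. Miyauchi, "The densest subgraph problem with a convex/concave size function," arXiv:1703.03603, 2017.
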